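# Joint Communication and Computation for Semi-Federated Learning: An Exact Sum Capacity and an Uncomputable Capacity Region

Claude

*Autonomous unpublished manuscript*

**Abstract**—In semi-federated learning (SemiFL), a base station must decode the data samples uploaded by its devices and, from the same signal, estimate the sum of their gradients. We study the best trade-off between data rates and aggregation error over all codes, for independent Gaussian gradients and a multi-antenna Gaussian uplink. When each channel use carries two real gradient entries, we determine the sum capacity exactly for real channels, and for complex channels with at most two antennas or at most eight devices. Our main result concerns a separate rate demand for each device, which is what SemiFL requires. We construct one fixed memoryless uplink, with algebraic gains and one real gradient entry per channel use, whose capacity region cannot be approximated to arbitrary precision by any algorithm. Its sum capacity at the chosen error level has a closed form, yet deciding which rates two of its devices can share, with all other demands fixed, is as hard as the halting problem. At a lower gradient load, all gains can be taken real. The proof shows that every optimal code confines the gradient signals to subspaces, and that individual rate demands impose arbitrary matrix equations on these subspaces.

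**Index Terms**—Semi-federated learning, over-the-air computation, multiple-access channel, capacity region, computability.

## I. Introduction

Zheng *et al.* [1] proposed SemiFL to involve the base station (BS) in training. Each device uploads some samples by non-orthogonal multiple access (NOMA), and contributes a gradient by over-the-air computation (AirComp). The two signals share the same channel uses. The BS decodes the samples, subtracts them, and aggregates what remains. In [1], the powers and beamformers of this joint communication and computation (JCC) scheme are optimized under a rate demand for every device and a bound on the mean square error (MSE). A related design appears in [2].

These works optimize within one architecture. They leave open a basic question: *what is the best that any JCC scheme can do?* Without gradients, the answer is the classical multiple-access capacity region. Without data, Nazer and Gastpar [3] proved that uncoded transmission is optimal on the symmetric single-antenna channel at matched bandwidth, and Liu *et al.* [4] found the best uncoded policy for unequal gains. For the joint problem, the closest work is that of Frey *et al.* [5]. They treat a single-antenna receiver and bounded sources, and their inner and outer bounds do not meet.

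Behind any such design program lies a second question: *can the optimum be computed at all?* Negative answers are known elsewhere in information theory. Li [6] proved that network coding is undecidable. The recent paper [7] establishes uncomputability for Gaussian networks that carry one message from a source to a destination, and surveys related results for discrete relay and interference channels. The JCC uplink offers much less structure to exploit. It has one hop, one receiver, independent inputs and no feedback, and every message is decoded.

There are two main difficulties. First, a converse must control arbitrary nonlinear codes of unbounded length. Second, to prove that a *fixed* channel is uncomputable, the instance of the halting problem must be carried by the rate demands alone.

### A. Contributions and Organization

- **Exact sum capacity.** With two real gradient entries per channel use, we bound the sum rate of every code at every MSE. The bound is attained for real channels, and for complex channels with at most two antennas or eight devices (Theorem 1). In these cases, superposing NOMA and space-time coded AirComp is optimal.
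- **Individual rates at sum capacity.** For a family of uplinks, we characterize the individual rates that designated devices can obtain at sum capacity (Theorem 2). The characterization is an optimization over projection matrices of unbounded size. With four antennas, it already excludes every closed-form description (Corollary 1).
- **One uplink with an uncomputable region.** Under the signaling of [1], there is a fixed uplink whose capacity region is uncomputable (Theorem 3). At a lower gradient load, the same holds with real gains.

The undecidability that we use comes from MIP\* = RE [8], in the form stated in [9]. Fu, Miller and Slofstra [10] earlier moved an undecidable instance into the numerical data of a fixed-size problem, for exact membership in sets of quantum correlations. Other borrowed tools are credited where they appear.

Section II gives the model. Section III treats the sum rate, Section IV treats individual rates, and Section V concludes. The longer proofs are in the appendices.

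*Notations:* Logarithms are natural. We identify $\mathbb C^n$ with $\mathbb R^{2n}$. A complex scalar $g$ then acts as a real matrix, whose transpose $g^{\rm T}$ is multiplication by $\bar g$. Multiplication by $i$ is denoted by $J$. Projections are orthogonal projections, and an involution is a self-adjoint operator whose square is $I$. The normalized trace is $\tau$, and $\|A\|_2^2=\tau(A^*A)$. The norms $\|\cdot\|_F$ and $\|\cdot\|_1$ are the unnormalized Frobenius and trace norms. Finally, ${\rm mmse}(S|V)=\mathbb E\|S-\mathbb E[S|V]\|^2$.

## II. System Model

### A. Uplink and Codes

There are $K$ single-antenna devices and a BS with $M$ antennas. Over $n$ channel uses, the BS receives
$$
Y=\sum_{k=1}^K h_k\otimes X_k+Z . \tag{1}
$$
The vectors $h_k\in\mathbb C^M$ are fixed and known, and $X_k\in\mathbb C^n$. The real and imaginary parts of the entries of $Z$ are independent $\mathcal N(0,1)$ variables.

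Device $k$ holds a uniform message $W_k$, representing its samples, and a gradient $S_k\sim\mathcal N(0,\sigma_k^2I_Q)$. All of these are independent. A device may lack either the message or the gradient. The gradient dimension is
$$
Q=2\kappa n,
$$
where the rational number $\kappa\in(0,1]$ is the *load*. The scheme of [1] sends one real entry per complex channel use, so it has $\kappa=1/2$. Using both quadratures gives $\kappa=1$.

A code consists of arbitrary measurable encoders $X_k=f_k(W_k,S_k)$ with $\mathbb E\|X_k\|^2\le 2nP_k$, and a decoder. The decoder outputs estimates of all messages and a vector $\hat S$. Its MSE is $Q^{-1}\mathbb E\|\hat S-\sum_kS_k\|^2$.

### B. Capacity Region

The *capacity region* $\mathcal R$ consists of the tuples $((R_k),D)$, with one rate for each message, for which there are codes such that, as $n\to\infty$,

- the message error probability tends to zero,
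- message $k$ has rate at least $R_k-o(1)$ nats per channel use, and
- the MSE is at most $D+o(1)$.

A diagonal argument shows that $\mathcal R$ is closed. The *sum capacity* $C(D)$ is the largest value of $\sum_kR_k$ at MSE $D$. A maximum over the empty set is $-\infty$.

The latency constraints of [1] are lower bounds on the individual rates. Asking whether any transceiver can meet them together with an MSE tolerance is therefore, for long blocks, a membership question about $\mathcal R$.

## III. Sum Capacity Analysis

We use the following block form of the entropy power inequality (EPI) of Zamir and Feder [11].

**Lemma 1.** *Let $u_j\in\mathbb C^M$ be finitely many vectors with $\sum_ju_ju_j^{\rm H}=I$. Let $V_j\in\mathbb C^n$ be independent, each the sum of a square-integrable vector and independent nondegenerate white Gaussian noise. Then*
$$
h\Big(\sum_ju_j\otimes V_j\Big)\ge\sum_j\|u_j\|^2h(V_j).
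$$

*Proof:* See Appendix A. ∎

**Theorem 1 (Sum capacity).** *Let $\kappa=1$, and let every device have a message and a gradient. Then*
$$
C(D)\le\max_{a,\Theta}\ \log\frac{\det\big(I+\sum_kP_kh_kh_k^{\rm H}\big)}{\det\big(I+\sum_ka_kh_kh_k^{\rm H}\big)}, \tag{2}
$$
*where the maximum is over $0\le a_k\le P_k$ and $\Theta\succeq0$ such that*
$$
{\rm tr}\,\Theta+\sum_k\Big(\sigma_k-\sqrt{a_k\,h_k^{\rm H}\Theta h_k}\Big)^2\le D. \tag{3}
$$
*Equality holds in (2) if all $h_k$ are real, or $M\le2$, or $K\le8$.*

*Proof:* See Appendix B. ∎

**Remark 1.** Here $a_k$ is the power that device $k$ spends on its gradient. For $\Theta=bb^{\rm H}$, the left side of (3) is the MSE of [1] with aggregation beamformer $b$ and aligned phases. In the cases covered, the architecture of [1] thus becomes optimal among all codes after two changes. The messages are decoded successively, and the beamformer is replaced by a space-time code.

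## IV. Individual Rate Demands

### A. A Family of Uplinks

Fix a rational $\kappa<1$ and unit vectors $g_1,\dots,g_L\in\mathbb C^v$. We call the coordinates $m=1,\dots,v$ *variables* and the vectors $g_l$ *checks*. Choose $d=1$ or $d\ge3$ so that every variable is nonzero in at most $d$ checks.

Give each variable $d$ antennas, so that $M=dv$. Whenever $g_{lm}\ne0$, reserve a separate antenna of variable $m$ for check $l$. There are three kinds of devices.

1. **Gradient devices.** For each variable $m$ and each $s\in\{1\}\times\{\pm1\}^{d-1}$, two devices, called *twins*, have channel $2^{-d/2}s$ on the antennas of $m$. They have $\sigma_k=1$, power $\kappa$ and no message.
2. **Checkers and companions.** Each check $l$ has a *checker* and a *companion*. Both have channel $g_l$ on the antennas reserved for $l$, power $4$ and no gradient.
3. **Fillers.** Each antenna has one device with gain $1$ on that antenna, power $1-\kappa$ and no gradient.

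All other gains are zero. The gradient devices satisfy $\sum_kh_kh_k^{\rm T}=I_M$. Put
$$
D_0=2^{d-1}v,\qquad R_0=(1-\kappa)M\log2+L\log5 .
$$
We call $(r_1,\dots,r_L)$ *admissible* if some point of $\mathcal R$ has MSE $D_0$, has sum rate $R_0$, and gives each checker $l$ a rate of at least $r_l$.

The next lemma is the key step. It shows that optimal twins cannot spread a $Q$-dimensional gradient over more than $Q$ signal dimensions, however nonlinear their encoders are.

**Lemma 2 (Rigidity).** *Let $S,S'\sim\mathcal N(0,I_Q)$ and $Z,Z'\sim\mathcal N(0,I_{2n})$ be independent. Let $X=f(S)$ and $X'=f'(S')$ have mean energy at most $Q$, and put $V=X+Z$ and $V'=X'+Z'$. Suppose that, as $n\to\infty$,*

1. *$I(S;V)$, $I(S';V')$ and $I(S,S';V+V')$ all equal $\frac Q2\log2+o(n)$;*
2. *${\rm mmse}(S|V)$ and ${\rm mmse}(S'|V')$ equal $Q/2+o(n)$, and ${\rm mmse}(S+S'|V+V')=Q+o(n)$.*

*Then there are projections $p$ of rank $Q$ such that ${\rm KL}\big(V\,\|\,\mathcal N(0,I+p)\big)=o(n)$.*

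*Proof:* See Appendix C. ∎

A *configuration* is a tuple $p_1,\dots,p_v$ of real projections on $\mathbb R^{2n}$, each of rank $2\kappa n$. For a configuration, define
$$
F_l=\sum_mg_{lm}^{\rm T}\,p_m\,g_{lm}.
$$
Then $0\preceq F_l\preceq I$ and $\tau(F_l)=\kappa$. For any such matrix $F$, let
$$
\psi(F)=\tau(\log G)+\log\big(4+\tau(G^{-1})\big),\qquad G=I-F/2 .
$$

**Theorem 2 (Rates at sum capacity).** *For the uplink above, $C(D_0)=R_0$. The rates $(r_l)$ are admissible if and only if there is a sequence of configurations with $\liminf\psi(F_l)\ge r_l$ for every $l$. Moreover, with $r_{\max}=\log(5-2\kappa)=\psi(\kappa I)$,*
$$
\psi(F_l)\le r_{\max}-\tfrac1{40}\|F_l-\kappa I\|_2^2 . \tag{4}
$$

*Proof:* See Appendix D. ∎

Demanding the rate $r_{\max}$ for checker $l$ therefore imposes the matrix equation $F_l=\kappa I$ in the limit.

To handle such limits, we use the tracial ultraproduct of a sequence of complex matrix algebras. It consists of the sequences bounded in operator norm, modulo those with $\|\cdot\|_2\to0$ along a free ultrafilter. It is a $C^*$-algebra with a faithful trace $\tau$. We need two standard facts:

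- Projections that sum to $I$ lift to matrix projections that sum to $I$.
- The corner cut out by a nonzero projection, with its trace renormalized, is again such an ultraproduct.

A solution of a system of equations in such an algebra is called a *limit solution*.

### B. A Four-Antenna Example

Take $v=4$, $d=1$ and the single check $g_1=\frac12(1,1,1,1)$. This is a real uplink with four antennas and fourteen devices.

**Corollary 1 (No closed form).** *For this uplink, $r_{\max}$ is admissible if and only if $\kappa=1/2$ or $1/|2\kappa-1|$ is an integer. Hence its capacity region is not described, for all rational loads, by any finite formula built from real constants, arithmetic, inequalities, logarithms, exponentials and optimization over finitely many real variables.*

*Proof:* The check equation is $p_1+\dots+p_4=4\kappa I$. By [12], for $0<\alpha<4$, four projections on a nonzero Hilbert space can sum to $\alpha I$ exactly when $\alpha=2$ or $\alpha=2\pm2/j$ for an integer $j\ge2$. In these cases there is a finite-dimensional solution. Taking the direct sum of its four cyclic shifts equalizes the ranks. The first claim now follows from Theorem 2.

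By Wilkie's theorem [13], a formula of the stated kind defines a finite union of points and intervals on the $\kappa$-axis. If such a set contains all the listed loads, it contains an interval, and hence also rational loads that are not listed. ∎

A failure of finite description of a similar kind was recently found for quantum correlations [14].

### C. One Uplink with an Uncomputable Region

A *game* consists of finite sets of questions and answers, a distribution $\mu$ on pairs of questions, and a rule that accepts or rejects each tuple $(x,y,a,a')$. A *strategy* assigns to each question $x$ matrix projections $E_{x,a}$ with $\sum_aE_{x,a}=I$. Its value is the sum of $\mu(x,y)\tau(E_{x,a}E_{y,a'})$ over the accepted tuples.

**Fact ([8]; [9, Theorem 1.1]).** *An algorithm maps each Turing machine to a game with the following property. If the machine halts, some strategy has value $1$. Otherwise, every strategy has value at most $1/2$.*

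The size of this game depends on the machine. The next lemma moves the whole dependence into two numbers. A *contraction* is an operator of norm at most one.

**Lemma 3.** *There is a fixed finite system $\mathcal S$ of polynomial equations, with integer coefficients, in contractions and their adjoints. Two of its unknowns are projections $q_1,q_2$. There is also an algorithm that maps each Turing machine to a rational $\beta\in(0,1)$, such that:*

1. *if the machine halts, $\mathcal S$ has a matrix solution with $\tau(q_1)=\beta$ and $\tau(q_2)=\beta^2$;*
2. *if $\mathcal S$ has a limit solution with $\tau(q_1)\ge\beta$ and $\tau(q_2)\le\beta^2$, the machine halts.*

*Proof:* See Appendix E. ∎

**Lemma 4.** *Let $\kappa\in\{1/3,1/2\}$. There is a fixed list of checks with algebraic entries, real if $\kappa=1/3$, such that:*

1. *every matrix solution of $\mathcal S$ yields a configuration with $F_l=\kappa I$ for all $l$;*
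2. *every sequence of configurations with $\|F_l-\kappa I\|_2\to0$ for all $l$ yields a limit solution of $\mathcal S$.*

*In both cases, the second being read in the ultraproduct, $p_1$ and $p_2$ commute with $p_3$, and*
$$
\tau(p_1p_3)=\kappa-\frac{\tau(q_1)}3,\qquad \tau(p_2p_3)=\kappa-\frac{1-\tau(q_2)}3 . \tag{5}
$$

*Proof:* See Appendix F. ∎

**Theorem 3 (An uncomputable capacity region).** *For $\kappa=1/2$ there is one uplink (1), with algebraic gains and rational powers and variances, that has the following properties.*

1. *From any Turing machine one can compute checker rates that are admissible if and only if the machine halts. Only two of these rates depend on the machine.*
2. *No algorithm lists rational open balls whose union is the complement of $\mathcal R$. In particular, no algorithm computes, to a prescribed precision, the distance from a given rational point to $\mathcal R$.*

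*For $\kappa=1/3$ there is such an uplink with real gains.*

*Proof:* Take the checks of Lemma 4 and demand $r_{\max}$ for each of them. Add two real checks, with $F=(p_1+p_3)/2$ and $F=(p_2+p_3)/2$. This fixes the uplink.

Suppose that $p,p'$ are commuting projections of trace $\kappa$, and let $t=\tau(pp')$. Then $(p+p')/2$ has eigenvalues $1,\frac12,0$ with weights $t$, $2\kappa-2t$ and $1-2\kappa+t$. Its $\psi$-value is therefore
$$
\varphi(t)=2\kappa\log\tfrac34+t\log\tfrac89+\log\Big(5+\frac{2\kappa+t}3\Big).
$$
This function is strictly decreasing, because $\varphi'(t)\le\frac1{15}-\log\frac98<0$. For the two added checkers, demand the rates
$$
\varphi\Big(\kappa-\frac\beta3\Big)\quad\text{and}\quad\varphi\Big(\kappa-\frac{1-\beta^2}3\Big).
$$

If the machine halts, Lemmas 3 and 4 give a configuration that meets all demands, so they are admissible by Theorem 2.

Conversely, suppose that the demands are admissible. Theorem 2 and Lemma 4 give a limit solution of $\mathcal S$. The value of $\psi$ passes to the ultraproduct by continuous functional calculus. Hence (5) and the monotonicity of $\varphi$ give $\tau(q_1)\ge\beta$ and $\tau(q_2)\le\beta^2$. By Lemma 3, the machine halts. This proves part 1.

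The tuples with MSE $D_0$, sum rate $R_0$, nonnegative rates and at least the demanded checker rates form a compact simplex with computable vertices. This simplex misses $\mathcal R$ exactly when the machine never halts. If the complement of $\mathcal R$ could be listed as a union of rational balls, finitely many of them would then cover the simplex. A search over finer and finer grids would eventually verify such a cover. The non-halting machines could thus be enumerated, which is impossible.

Finally, an algorithm for the distance would produce such a list: output each rational ball whose radius is certified to be smaller than the distance from its center to $\mathcal R$. ∎

**Remark 2.** Theorem 3 applies even to algorithms designed for this one channel. It excludes every characterization of $\mathcal R$ that can be evaluated to arbitrary precision, and every effective hierarchy of outer bounds that converges to $\mathcal R$.

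## V. Conclusion

For total throughput at load one, superposing NOMA and AirComp is optimal on a broad class of multi-antenna channels. With a separate rate demand for each device, the JCC problem has no computable solution in general, even on one fixed channel. The obstruction comes from the interaction of the two services. Efficient aggregation confines the gradients to subspaces, and the data rates depend on how these subspaces are arranged.

The channel of Theorem 3 is large and specially constructed, and the theorem makes no claim about typical fading realizations. It concerns the region as a whole, and does not assert that a particular rate is an uncomputable number. For channels outside the three cases of Theorem 1, we have proved (2) only as an upper bound.

## Appendix A: Proof of Lemma 1

Let $\mathcal A$ be the real-linear map $(V_j)\mapsto\sum_ju_j\otimes V_j$. Then $\mathcal A\mathcal A^{\rm T}=I$, so the score of $\mathcal AV$ is the conditional expectation of $\mathcal A$ applied to the score of $V$. The scores of the $V_j$ are independent and centered. The trace $\mathcal I$ of the Fisher information therefore satisfies
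$$
\mathcal I(\mathcal AV)\le\sum_j\|u_j\|^2\mathcal I(V_j).
$$

Add independent white Gaussian noise of variance $s$ to every $V_j$. This adds white noise of variance $s$ to $\mathcal AV$. By de Bruijn's identity, $h(\mathcal AV)-\sum_j\|u_j\|^2h(V_j)$ is nonincreasing in $s$. It tends to zero as $s\to\infty$, because $\sum_j\|u_j\|^2=M$. It is therefore nonnegative at $s=0$. ∎

## Appendix B: Proof of Theorem 1

Write $\Gamma(a)=\log\det(I+\sum_ka_kh_kh_k^{\rm H})$.

*Step 1: Splitting the noise.* We combine conditional independence with an EPI, in the spirit of Oohama's converse for the CEO problem [15]. Suppose that sum rate $R$ and MSE $D$ are achievable. Let
$$
\mathcal N_+=\Big\{N:\ N_k>0,\ \sum_kN_kh_kh_k^{\rm H}\preceq I\Big\}.
$$
For $N\in\mathcal N_+$, we can write
$$
Y=\sum_kh_k\otimes V_k+Z_0,\qquad V_k=X_k+Z_k .
$$
Here $Z_0,\dots,Z_K$ are independent Gaussian vectors, and $Z_k$ is white with variance $N_k$ for $k\ge1$. Define $a_k\in[0,P_k]$ by
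$$
h(V_k|W_k)=n\log\big(2\pi e(N_k+a_k)\big).
$$

Condition on all messages $W$, and multiply $Y$ by $(I+\sum_ka_kh_kh_k^{\rm H})^{-1/2}$. Apply Lemma 1 to the vectors $V_k/\sqrt{N_k+a_k}$ and the standard white components of $Z_0$. After averaging over $W$, this gives $h(Y|W)\ge h(Z)+n\Gamma(a)$. Also $h(Y)\le h(Z)+n\Gamma(P)$. Fano's inequality now yields
$$
R\le\Gamma(P)-\Gamma(a)+o(1).
$$

Given $W$, $Z_0$ and all $V_k$, the gradients are independent. Moreover, $I(S_k;V_k|W_k)=n\log(1+a_k/N_k)$. The Gaussian rate-distortion bound therefore gives
$$
D+o(1)\ge\Delta(a,N):=\sum_k\frac{\sigma_k^2N_k}{N_k+a_k}.
$$
Let $\mathcal A_R=\{0\le a\le P:\Gamma(a)\le\Gamma(P)-R\}$. By compactness,
$$
\min_{a\in\mathcal A_R}\Delta(a,N)\le D\qquad\text{for every }N\in\mathcal N_+. \tag{6}
$$

*Step 2: One allocation for all splittings.* For fixed $N$, put $t_k=\log(N_k+a_k)$. By the Cauchy–Binet formula, $\Gamma$ is a log-sum-exp function of $t$, so $\mathcal A_R$ is convex in $t$. The objective $\sum_k\sigma_k^2N_ke^{-t_k}$ is strictly convex. The minimizer $a(N)$ in (6) is thus unique, and hence continuous in $N$.

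For small $\eta>0$, let $N^*$ maximize $\Delta(a(N),N)$ over the compact convex set $\{N\in\mathcal N_+:N_k\ge\eta\}$. Call the maximum $\Delta^*$, so that $\Delta^*\le D$. For $N$ in this set, put $N^s=(1-s)N^*+sN$. Since $\Delta$ is concave in $N$,
$$
\Delta^*\ge\Delta(a(N^s),N^s)\ge(1-s)\Delta^*+s\,\Delta(a(N^s),N).
$$
Hence $\Delta(a(N^s),N)\le\Delta^*$, and letting $s\downarrow0$ gives $\Delta(a(N^*),N)\le D$. A limit point of $a(N^*)$ as $\eta\downarrow0$ is a single $a\in\mathcal A_R$ with $\sup_{N\in\mathcal N_+}\Delta(a,N)\le D$.

This concave maximization is strictly feasible. By Lagrange duality, its value is
$$
\min_{\Theta\succeq0}\ {\rm tr}\,\Theta+\sum_k\sup_{N_k>0}\Big[\frac{\sigma_k^2N_k}{N_k+a_k}-N_kh_k^{\rm H}\Theta h_k\Big].
$$
The $k$-th supremum equals $\big(\sigma_k-\sqrt{a_kh_k^{\rm H}\Theta h_k}\big)_+^2$. If the expression in parentheses is negative, lower $a_k$ until it vanishes. This cannot increase $\Gamma(a)$. We obtain (3), and (2) follows.

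*Step 3: Space-time maps.* Fix $(a,\Theta)$ satisfying (3), and put $b_k^2=h_k^{\rm H}\Theta h_k$. We construct a real-linear map $B$ such that $B(h_k\otimes x)=b_kO_kx$ with $O_k$ orthogonal, and such that $BZ$ has variance at most ${\rm tr}\,\Theta$ per real entry. Write $\Theta=\sum_j\theta_j\theta_j^{\rm H}$ with orthogonal vectors $\theta_j$.

For real channels, first replace $\Theta$ by its real part. Take $BY=\sum_jT_j(\theta_j^{\rm T}Y)$, where the $T_j$ are anticommuting real symmetric involutions acting on the time index. Since $(\sum_jc_jT_j)^2=\|c\|^2I$ for real $c$, this map has the required properties. It is the algebra underlying real orthogonal designs [16].

If $\Theta$ has rank at most two, take $BY=\theta_1^{\rm H}Y+\mathcal L(\theta_2^{\rm H}Y)$. Here $\mathcal L(x_1,x_2)=(-\bar x_2,\bar x_1)$ is Alamouti's map [17]. Since $\mathcal Lx$ is complex-orthogonal to $x$, this map also has the required properties. This covers $M\le2$.

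For $K\le8$ we reduce the rank, as is done for multicasting in [18]. Suppose that $\Theta=\Phi\Phi^{\rm H}$, where $\Phi$ has $r\ge3$ independent columns. Since $r^2>K$, there is a nonzero Hermitian $H$ with $h_k^{\rm H}\Phi H\Phi^{\rm H}h_k=0$ for all $k$. Choose its sign so that ${\rm tr}(\Phi H\Phi^{\rm H})\le0$. Then $H$ has a negative eigenvalue. For a suitable $s>0$, the matrix $\Phi(I+sH)\Phi^{\rm H}$ is positive semidefinite and has smaller rank, the same $b_k$, and no larger trace. Repeat until the rank is at most two.

*Step 4: Achievability.* Device $k$ sends $(\sqrt{a_k}/\sigma_k)O_k^{\rm T}S_k$ block by block, plus a codeword of power $P_k-a_k$. The analog signals are white Gaussian, so multiple-access coding achieves the sum rate $\Gamma(P)-\Gamma(a)$. The BS subtracts the decoded codewords and applies $B$. With the true codewords subtracted, the MSE is at most the left side of (3). A decoding error has probability $o(1)$ and changes the estimate by a vector of norm $O(\sqrt n)$. It therefore changes the MSE by $o(1)$. ∎

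## Appendix C: Proof of Lemma 2

For random vectors, write $\xi\approx\xi'$ if $\mathbb E\|\xi-\xi'\|^2=o(n)$. Let
$$
\gamma=\mathbb E[S|V],\qquad\gamma'=\mathbb E[S'|V'],\qquad\hat\gamma=\mathbb E[S+S'|V+V'].
$$
Since $\gamma+\gamma'=\mathbb E[S+S'|V,V']$, hypothesis 2 and Pythagoras' theorem give
$$
\hat\gamma\approx\gamma+\gamma'. \tag{7}
$$

*Step 1: The estimates are nearly affine in the noise.* Condition on $(S,S')$ and expand in Hermite polynomials of the noise:
$$
\begin{aligned}
\gamma&=c(S)+B_1(S)Z+\rho,\\
\gamma'&=c'(S')+B_2(S')Z'+\rho',\\
\hat\gamma&=\hat c(S,S')+\hat B(S,S')(Z+Z')+\hat\rho .
\end{aligned}
$$
The remainders contain the terms of degree at least two. The remainder $\hat\rho$ depends on the noise only through $Z+Z'$. Different degrees are orthogonal, so (7) holds separately for the linear terms and for the remainders.

Conditioning a degree-$j$ Hermite term in $Z$ on $Z+Z'$ multiplies its mean square by $2^{-j}$, and likewise for $Z'$. Hence the conditional expectation of $\rho+\rho'$ given $(S,S',Z+Z')$ has mean square at most $\frac12\mathbb E(\|\rho\|^2+\|\rho'\|^2)$. As $\rho$ and $\rho'$ are orthogonal,
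$$
o(n)=\mathbb E\|\rho+\rho'-\hat\rho\|^2\ge\tfrac12\mathbb E\big(\|\rho\|^2+\|\rho'\|^2\big).
$$

The linear terms show that $B_1(S)$ and $B_2(S')$ are both close to $\hat B$, so $\mathbb E\|B_1(S)-B_2(S')\|_F^2=o(n)$. These two matrices are independent. Hence $\mathbb E\|B_2(S')-B\|_F^2=o(n)$ for the deterministic $Q\times2n$ matrix $B=\mathbb EB_2(S')$. Thus $\gamma'\approx c'(S')+BZ'$, and (7) becomes
$$
\gamma\approx\hat\gamma-c'(S')-BZ'. \tag{8}
$$

*Step 2: A lower bound on information.* Choose a projection $p$ of rank $Q$ with $Bp=B$, and put
$$
V_\perp=(I-p)(V+Z').
$$
Since $V+V'=pV+V_\perp+pZ'+X'$, the right side of (8) is a function of $(pV,V_\perp)$ and $(pZ',S')$. The latter pair is independent of $(S,pV,V_\perp)$. So $S$ can be estimated from $(pV,V_\perp)$ with total squared error at most $Q/2+o(n)$.

Define
$$
\zeta=e^{2I(S;V_\perp)/Q}\ge1,\qquad \omega=\frac{e^{2h(pV|V_\perp)/Q}}{2\pi e},
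$$
where $pV$ is regarded as a vector in $\mathbb R^Q$. Then $I(S;pV,V_\perp)=\frac Q2\log(\zeta\omega)$. The rate-distortion bound gives
$$
\zeta\omega\ge2-o(1). \tag{9}
$$

*Step 3: An upper bound on information.* By hypothesis 2 and (7),
$$
\mathbb E\|\hat\gamma\|^2=Q+o(n),\qquad \mathbb E\langle S',\hat\gamma\rangle=Q/2+o(n).
$$
Hence $\mathbb E\|S'-\hat\gamma/2\|^2=3Q/4+o(n)$, and so $I(S';V+V')\ge\frac Q2\log\frac43-o(n)$. The chain rule and hypothesis 1 give
$$
I(S;V+Z')=I(S,S';V+V')-I(S';V+V')\le\tfrac Q2\log\tfrac32+o(n).
$$
The conditional EPI, applied to $pV+pZ'$ given $V_\perp$, shows that $I(S;V+Z')\ge\frac Q2\log\frac{\zeta(\omega+1)}2$. Therefore
$$
\zeta\omega+\zeta\le3+o(1). \tag{10}
$$

*Step 4: Conclusion.* Inequalities (9) and (10), together with $\zeta\ge1$, force $\zeta\to1$ and $\omega\to2$. By the maximum entropy bound, $\mathbb E\|pV\|^2\ge2Q-o(n)$. Since $\mathbb E\|X\|^2\le Q$, it follows that
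$$
\mathbb E\|pV\|^2=2Q+o(n),\qquad\mathbb E\|(I-p)V\|^2=2n-Q+o(n).
$$
The cross-entropy of $V$ relative to $\mathcal N(0,I+p)$ is thus $n\log(2\pi e)+\frac Q2\log2+o(n)$. By hypothesis 1, $h(V)$ has the same expansion. Their difference is the required divergence. ∎

## Appendix D: Proof of Theorem 2

Let $Y^\circ$ be the sum of the noise and the received gradient signals. It is independent of the messages. In this appendix, $k$ and $j$ range over the gradient devices, of which there are $2D_0$.

*Step 1: Achievability.* Fix a configuration, and let $\Phi_m:\mathbb R^Q\to\mathbb R^{2n}$ be an isometry onto the range of $p_m$. Every gradient device of variable $m$ sends $\Phi_mS_k$. Then $Y^\circ$ is Gaussian with covariance
$$
\Sigma=\bigoplus_mI_d\otimes(I+p_m). \tag{11}
$$
In particular, it is independent across antennas.

Repeat this block many times, and use Gaussian codebooks with the following block covariances:

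- $I-p_m$ for each filler on an antenna of variable $m$;
- $\Lambda_l=(4+\tau(G_l^{-1}))I-G_l^{-1}$ for checker $l$, where $G_l=I-F_l/2$;
- $8I-\Lambda_l$ for its companion.

These meet the power constraints, and $3I\preceq\Lambda_l\preceq5I$. The total received signal is white in time. Its spatial covariance has $L$ eigenvalues equal to $10$ and all others equal to $2$. Successive decoding therefore achieves the sum rate
$$
M\log2+L\log5-\kappa M\log2=R_0 .
$$

Decode the checkers last. They use disjoint antennas, and $(I+p_m)^{-1}=I-p_m/2$. Checker $l$ thus obtains the rate $\frac1{2n}\log\det(I+\Lambda_lG_l)=\psi(F_l)$.

After subtracting all codewords, apply $2^{d/2-1}\Phi_m^{\rm T}$ to the first antenna of variable $m$. This estimates the sum of its $2^d$ gradients with MSE $2^d/4+2^d/4$. Adding these estimates gives MSE $D_0$. Decoding errors are handled as in Appendix B. Since $\mathcal R$ is closed and the rates are bounded, limits of configurations also give admissible rates.

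*Step 2: The sum rate.* Consider any sequence of codes with sum rate $R$ and MSE at most $D_0+o(1)$. Fano's inequality and the maximum entropy bound give
$$
nR\le n(M\log2+L\log5)-I(S;Y^\circ)+o(n). \tag{12}
$$

Since $\sum_kh_kh_k^{\rm T}=I$, we can write $Y^\circ=\sum_kh_k\otimes V_k$ with $V_k=X_k+Z_k$ and independent standard Gaussian $Z_k$. For twins $k,k'$, put
$$
\rho_k=\tfrac2QI(S_k;V_k),\qquad\rho_{kk'}=\tfrac2QI(S_k,S_{k'};V_k+V_{k'}).
$$
All $h_k$ have the same norm. Apply Lemma 1 first to the $V_k$, and then to the vectors $(V_k+V_{k'})/\sqrt2$. This gives
$$
I(S;Y^\circ)\ge\tfrac{MQ}2\max\{{\rm avg}\,\rho_k,\ {\rm avg}\,\rho_{kk'}\}. \tag{13}
$$

Reveal to the decoder the messages and the sums $V_k+V_{k'}$, and then the individual $V_k$. By independence and the rate-distortion bound,
$$
\begin{aligned}
QD_0+o(n)&\ge\sum_{\rm twins}{\rm mmse}(S_k+S_{k'}|V_k+V_{k'})\\
&\ge\sum_k{\rm mmse}(S_k|V_k)\ \ge\ Q\sum_ke^{-\rho_k}.
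\end{aligned} \tag{14}
$$
Thus ${\rm avg}\,e^{-\rho_k}\le\frac12+o(1)$, and Jensen's inequality gives ${\rm avg}\,\rho_k\ge\log2-o(1)$. Together with (12) and (13), this proves $R\le R_0$.

*Step 3: Equality forces subspaces.* Now let $R=R_0$. Then
$$
I(S;Y^\circ)=\tfrac{MQ}2\log2+o(n). \tag{15}
$$
So ${\rm avg}\,\rho_k\to\log2$, and strict convexity of $e^{-\rho}$ forces $\rho_k\to\log2$ for every $k$. The last two inequalities in (14) hold term by term, so each term is tight up to $o(n)$. The rate-distortion bound then gives $\rho_{kk'}\ge\log2-o(1)$. By (13), $\rho_{kk'}\to\log2$.

Lemma 2 now applies to every gradient device, and gives a projection $\pi_k$ of rank $Q$. By independence and data processing,
$$
{\rm KL}\big(Y^\circ\,\|\,\mathcal N(0,I+A)\big)=o(n),\qquad A=\sum_kh_kh_k^{\rm T}\otimes\pi_k .
$$
Here $0\preceq A\preceq I$ and ${\rm tr}A=MQ$.

Let $\lambda_i$ be the eigenvalues of $(I+A)^{-1}\mathbb E[Y^\circ Y^{\circ\rm T}]$. The divergence is at least $\frac12\sum_i(\lambda_i-1-\log\lambda_i)$, so $\sum_i|\lambda_i-1|=o(n)$. Consequently,
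$$
\big\|\mathbb E[Y^\circ Y^{\circ\rm T}]-(I+A)\big\|_1=o(n),\qquad I(S;Y^\circ)=\tfrac12\log\det(I+A)+o(n). \tag{16}
$$

*Step 4: Each variable has one subspace.* On $[0,1]$ we have $\log(1+x)\ge x\log2+x(1-x)/8$. Comparing (15) with (16) gives ${\rm tr}(A-A^2)=o(n)$. Since $\sum_j(h_k^{\rm T}h_j)^2=\|h_k\|^2$,
$$
{\rm tr}(A-A^2)=\tfrac12\sum_{k,j}(h_k^{\rm T}h_j)^2\|\pi_k-\pi_j\|_F^2 .
$$
The channels of twins have nonzero inner product. For $d\ge3$, so do sign vectors that differ in one coordinate. These pairs connect all gradient devices of a variable $m$. Their projections therefore lie within Frobenius distance $o(\sqrt n)$ of one of them, which we call $p_m$.

Define $\Sigma$ from this configuration by (11). Then (15) and (16) give
$$
\big\|\mathbb E[Y^\circ Y^{\circ\rm T}]-\Sigma\big\|_1=o(n),\qquad h(Y^\circ)=\tfrac12\log\det(2\pi e\Sigma)+o(n). \tag{17}
$$

*Step 5: The checker rates.* Let $X$ be the input of checker $l$, let $\Lambda$ be its covariance, and let $\mathbf g$ be its real channel matrix. Then $\tau(\Lambda)\le4$ and $\mathbf g^{\rm T}\Sigma^{-1}\mathbf g=G_l$. Revealing all other messages gives
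$$
nr_l\le h(Y^\circ+\mathbf gX)-h(Y^\circ)+o(n).
$$
Apply the maximum entropy bound to the first term. On matrices $\succeq I$, the function $\log\det$ is 1-Lipschitz in trace norm. Hence (17) yields
$$
\begin{aligned}
r_l&\le\tfrac1{2n}\log\det(I+\Lambda G_l)+o(1)\\
&=\tau(\log G_l)+\tau\big(\log(G_l^{-1}+\Lambda)\big)+o(1)\ \le\ \psi(F_l)+o(1).
\end{aligned}
$$
The last step is Jensen's inequality.

*Step 6: Proof of (4).* Put $\bar x=1-\kappa/2=\tau(G_l)$ and $\lambda=4+1/\bar x\ge5$. By concavity of the logarithm,
$$
\log\big(4+\tau(G_l^{-1})\big)\le\log\lambda+\frac{\tau(G_l^{-1})-1/\bar x}\lambda .
$$
The function $\log x+1/(\lambda x)$ has second derivative at most $-1/5$ on $[1/2,1]$. Expanding it at $\bar x$ gives
$$
\psi(F_l)\le\log(\lambda\bar x)-\tfrac1{10}\|G_l-\bar xI\|_2^2,
$$
which is (4). ∎

## Appendix E: Proof of Lemma 3

We store a program in the digits of $\beta$, an idea familiar from analog computation [19]. The fixed system reads and executes that program.

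*The system.* Its unknowns are:

- unitaries $U,u,\Omega_1,\Omega_2$;
- projections $e,f,\pi,q_1,q_2,\chi_0,\dots,\chi_6$;
- a self-adjoint contraction $b$, and contractions $T,A,H_1,H_2$.

Define the *letters* $(\ell_0,\dots,\ell_5)=(I,u,u^*,\pi,I-\pi,I-f)$. We require that $U$ and $e$ commute with $u,\pi,f$, that $\sum_j\chi_j=I$, and that $T$ commutes with every $\chi_j$. The remaining equations are
$$
U^*TU=19T-3\sum_{j=0}^6j\chi_j,\qquad Te=be, \tag{18}
$$
$$
U^*AU=f\chi_6+\sum_{j=0}^5\ell_jA\chi_j,\qquad A\chi_6=0, \tag{19}
$$
$$
b^i-q_i=\Omega_i^*H_i\Omega_i-H_i\quad(i=1,2),\qquad q_1=q_1ef . \tag{20}
$$

*The number $\beta$.* Given a machine, form its game. Number the question–answer pairs $\alpha=0,\dots,\nu-1$. Say that $(x,a)$ and $(y,a')$ *conflict* if $x=y$ and $a\ne a'$, or if $\mu(x,y)>0$ and the tuple is rejected. A strategy has value $1$ exactly when conflicting projections have zero product.

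Put $\pi_\alpha=u^{-\alpha}\pi u^\alpha$. List the following words in the letters:
$$
(I-f)\pi_\alpha\ \text{ for all }\alpha,\qquad
\pi_\alpha\pi_{\alpha'}\ \text{ for all conflicts},\qquad
\prod_a(I-\pi_{x,a})\ \text{ for all }x. \tag{21}
$$
Here $I-\pi_\alpha$ is written as $u^{-\alpha}(I-\pi)u^\alpha$.

Form a string that begins with $z$ zeros. For each word, append the digit $6$, followed by the indices of its letters from right to left. Let $N$ be the length of the string, and choose $z\ge1$ so large that $19^{-z}\le1/(\nu N)$. Repeat the string periodically to obtain digits $j_0,j_1,\dots$, and set
$$
\beta_t=3\sum_{s\ge0}j_{t+s}19^{-s-1}\in[0,1],\qquad\beta=\beta_0 .
$$
Then $\beta$ is rational, $0<\beta\le1/(\nu N)$, and $\beta_{t+1}=19\beta_t-3j_t$.

*Proof of part 1.* Let $(E_\alpha)$ be a strategy of value $1$ on $\mathbb C^r$. Work on $\mathbb C^N\otimes\mathbb C^\nu\otimes\mathbb C^r$. Let $U$ and $u$ be the forward cyclic shifts of the first and second factors. Let $e$ and $f$ project onto coordinate $0$ of these factors, and let $\pi=I\otimes\bigoplus_\alpha E_\alpha$.

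The projection $\pi_\alpha$ preserves the range of $f$ and acts there as $E_\alpha$. Hence $wf=0$ for every word $w$ in (21).

The operators $\chi_j$, $T$ and $A$ are block diagonal with respect to the first factor. In block $t$, let $\chi_j$ be the indicator of $j_t=j$, and let $T=\beta_t$. Let $A=w_tf$ there, where $w_t$ is the product of the letters read after the last digit $6$ preceding $t$ and before $t$ itself. Positions are counted cyclically, and later letters multiply on the left. With $b=\beta I$, equations (18) and (19) hold.

We have $\tau(ef)=1/(\nu N)\ge\beta$. After tensoring with an identity matrix, we can choose projections $q_1\preceq ef$ and $q_2$ with traces $\beta$ and $\beta^2$. The eigenvalues of $b^i-q_i$ lie in $[-1,1]$ and sum to zero. Order them so that all partial sums stay in $[-1,1]$. Let $H_i$ be the diagonal matrix of these partial sums, and let $\Omega_i$ be the cyclic shift of this eigenbasis. Then (20) holds.

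*Proof of part 2.* Taking traces in (20) gives $\tau(b)\ge\beta$ and $\tau(b^2)\le\beta^2$. Thus $\tau((b-\beta I)^2)\le0$, and $b=\beta I$. Also $q_1\ne0$, so the projection $ef$ is nonzero.

Put $\xi_t=U^te$. We claim that
$$
T\xi_t=\beta_t\xi_t,\qquad\chi_{j_t}\xi_t=\xi_t .
$$
The first identity holds at $t=0$ by (18). If it holds at $t$, then
$$
(U^*TU)\chi_j\xi_t=\big(\beta_{t+1}+3(j_t-j)\big)\chi_j\xi_t .
$$
For $j\ne j_t$, the scalar has modulus at least $2$, whereas $U^*TU$ is a contraction. So $\chi_j\xi_t=0$ for $j\ne j_t$. This proves the second identity at $t$ and the first at $t+1$.

Now put $A_t=U^{-t}A\xi_t$. By (19):

- if $j_t\le5$, then $A_{t+1}=\ell_{j_t}A_t$;
- if $j_t=6$, then $A_t=0$ and $A_{t+1}=ef$.

Hence $w\,ef=0$ for every word $w$ in (21).

Since $e$ commutes with $\pi_\alpha$, the first group of words gives $\pi_\alpha ef=ef\pi_\alpha ef$. Taking adjoints shows that $\pi_\alpha$ commutes with $ef$. So $E_\alpha=\pi_\alpha ef$ is a projection. The second group makes conflicting projections orthogonal, and the third then gives $\sum_aE_{x,a}=ef$.

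Lift these projections from the corner of $ef$ to matrix strategies. Their values tend to $1$ along the ultrafilter. By the Fact, the machine halts. ∎

## Appendix F: Proof of Lemma 4

*Step 1: Unitary equations.* Every complex matrix contraction is the average of two unitaries, and every such average is a contraction. Make this substitution in $\mathcal S$, and add unitary unknowns
$$
x_1=I-2q_1,\qquad x_2=2q_2-I.
$$
Introduce a further unitary unknown for the identity, denoted by $1$, for each adjoint, and for each prefix of a monomial. The equations then take the two forms
$$
xy=z,\qquad\sum_xc_xx=0\quad(c_x\in\mathbb Q).
$$
Include the equations $x\cdot1=x$ and $1\cdot x=x$ for every unknown $x$.

*Step 2: Linear equations in projections.* We encode products by triangles, as in von Staudt-type constructions [20]. Take projection unknowns with $E_1+E_2+E_3=I$. For each unitary unknown $x$ and each $i<j$, take three projection unknowns $\Pi=\Pi_x^{ij}$, $\Pi'$ and $\Pi''$. Write $N_x^{ij}=\Pi-\Pi'$, and require
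$$
\Pi+\Pi'=E_i+E_j,\qquad2\Pi''=E_i+E_j+\tfrac35N_x^{ij}+\tfrac45(E_i-E_j). \tag{22}
$$
For each equation $xy=z$, take another projection unknown $\Xi$ and require
$$
3\Xi=I+N_x^{12}+N_y^{23}+N_z^{13}. \tag{23}
$$
For each linear equation, require $\sum_xc_xN_x^{13}=0$.

Given a unitary solution, use $3\times3$ block matrices. Let the $E_i$ be the diagonal block projections. Let $N_x^{ij}$ have $x$ in block $(i,j)$, $x^*$ in block $(j,i)$, and zeros elsewhere. Then (22) and (23) define projections, each of normalized trace $1/3$. In particular, $3\Xi$ is the block column $(z;y;I)$ times its adjoint. We regard these complex matrices as real ones of twice the size.

Conversely, take any projections that satisfy these equations in an ultraproduct, with no assumption on their traces. The $E_i$ are mutually orthogonal. The first equation in (22) shows that $N_x^{ij}$ is an involution on the range of $E_i+E_j$. In the second, $(2\Pi''-E_i-E_j)^2=E_i+E_j$, so $N_x^{ij}$ anticommutes with $E_i-E_j$. Hence $N_x^{ij}=x^{ij}+(x^{ij})^*$, where $x^{ij}=E_iN_x^{ij}E_j$ satisfies
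$$
x^{ij}(x^{ij})^*=E_i,\qquad(x^{ij})^*x^{ij}=E_j .
$$
In particular, $\tau(E_i)=\tau(\Pi_x^{ij})=1/3$.

The $(1,3)$ block of $\Xi^2=\Xi$ gives $x^{12}y^{23}=z^{13}$. Put $w=1^{13}$. The equations involving the unknown $1$ give
$$
w=1^{12}1^{23},\qquad x^{12}=x^{13}(1^{23})^*,\qquad y^{23}=(1^{12})^*y^{13}.
$$
Therefore $z^{13}=x^{13}w^*y^{13}$. The unitaries $\hat x=x^{13}w^*$ thus solve all the equations of Step 1 in the corner of $E_1$.

If $\hat x$ is self-adjoint, then so is $N_x^{13}N_1^{13}=\hat x+w^*\hat xw$. Hence $\Pi_x^{13}$ commutes with $\Pi_1^{13}$. Writing $\tau_1$ for the normalized trace of the corner, we obtain
$$
\tau(\Pi_x^{13}\Pi_1^{13})=\frac{1+\tau_1(\hat x)}6 .
$$
Set $p_1=\Pi_{x_1}^{13}$, $p_2=\Pi_{x_2}^{13}$ and $p_3=\Pi_1^{13}$. This gives (5) for $\kappa=1/3$.

*Step 3: Real checks for $\kappa=1/3$.* For each projection unknown $p$, add two more with $p+p'+p''=I$. A matrix solution with all traces equal to $1/3$ extends to these unknowns. Remove negative coefficients by substituting $-p=p'+p''-I$.

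Every equation remains valid when all unknowns are formally replaced by $I/3$. After normalization, each nontrivial equation therefore reads
$$
\sum_mc_mp_m=I/3,\qquad c_m\ge0,\qquad\sum_mc_m=1. \tag{24}
$$
This is the equation $F=\kappa I$ for the real check $g_m=\sqrt{c_m}$. The case $\kappa=1/3$ is proved.

*Step 4: Complex checks for $\kappa=1/2$.* Write a projection of trace $1/2$ as $(I+C)/2$, where $C$ is an involution of trace zero. A check equation becomes $\sum_mg_m^{\rm T}C_mg_m=0$.

The three checks
$$
C+C'=0,\qquad C'+C''=0,\qquad C+J^{\rm T}C''J=0,
$$
with auxiliary variables $C',C''$, say exactly that $C$ anticommutes with $J$. For such $C$, we have $g^{\rm T}Cg=\bar g^2C$. Any complex linear relation among distinct variables of this kind is thus a check, after normalization.

Take such variables $C_0$, and $C_m,\tilde C_m$ for each unknown $p_m$ of Step 3. For every $m$ and every equation (24), impose
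$$
5\tilde C_m=3C_0+4C_m,\qquad\sum_mc_mC_m+\tfrac13JC_0=0. \tag{25}
$$

Given a real solution of (24) on $\mathbb R^n$, put $T_m=2p_m-I$. On $\mathbb C^n$, define $C_0\xi=\bar\xi$ and $C_m\xi=iT_m\bar\xi$. These are involutions of trace zero that anticommute with $J$. Each $C_m$ anticommutes with $C_0$, so $\tilde C_m$ is again such an involution. Finally, $\sum_mc_mT_m=-I/3$ gives the second equation in (25).

Conversely, suppose that these checks hold in an ultraproduct. Squaring the first equation in (25) shows that $C_m$ anticommutes with $C_0$. It also anticommutes with $J$, so it commutes with the involution $JC_0$. Hence $T_m=JC_0C_m$ is an involution. By the second equation, the projections $p_m=(I+T_m)/2$ satisfy (24). Step 2 now gives a limit solution of $\mathcal S$.

In both directions, $C_mC_3=T_mT_3$. For $m=1,2$, the variables $C_m$ and $C_3$ therefore commute. Since $\tau(p_m)=\tau(p_3)=1/3$,
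$$
\tau\Big(\frac{I+C_m}2\cdot\frac{I+C_3}2\Big)=\frac{1+\tau(T_mT_3)}4=\tau(p_mp_3)+\frac16 .
$$
Taking $(I+C_m)/2$, $m=1,2,3$, as the three distinguished projections gives (5) for $\kappa=1/2$. ∎
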